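# Deceiving Data-Driven Linear-Quadratic Attackers: Guarded Convergence, an Explicit Global Optimality Threshold, and NP-Hardness Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender can mislead an adversary who learns a linear-quadratic attack by adding feedback to the plant while the data are collected. Fotiadis, Kanellopoulos, Vamvoudakis and Topcu compute this feedback by block successive over-relaxation, and prove convergence when the target attack is close to the optimal one. We strengthen their theorem in three ways. First, with a stability guard and a sufficiently small step, the iterates converge for every target, every positive definite regularization weight, and every feasible initial gain. The limit is stationary for a penalized cost, and for the original cost if the guard is inactive there. No guard is needed under a frequency-domain condition that is weaker than closeness. Second, when the nominal optimal attack exists, we give an explicit threshold on the regularization weight for every target. Above it, the original iteration, with an explicit step and any initial gain no worse than zero, converges linearly to the unique global minimizer. Third, computing the optimal value becomes NP-hard once the weight may fall below this threshold by any fixed factor. We also show by example that a minimizer need not exist.

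*Index Terms:* Deception, Riccati equations, successive over-relaxation, global optimality, computational complexity.

## I. Introduction

An adversary who has no model of a system must observe it before attacking it. This gives the defender an opening: by changing the behavior of the system during the observation period, it can influence which attack is eventually chosen. In control terms, the defender faces a bilevel problem whose lower level is the adversary's optimal control problem.

This paper concerns the linear-quadratic version of that problem, formulated by Fotiadis, Kanellopoulos, Vamvoudakis and Topcu [1]. The defender adds a state feedback, and the adversary learns the Riccati gain of the modified plant. The feedback is chosen to bring the learned gain near a target, subject to a quadratic regularization.

The main result of [1], its Theorem 2, analyzes a block successive over-relaxation algorithm for this design. It assumes that the nominal optimal attack exists and that the target is close to it. It concludes that the iteration is well defined, that the cost decreases, and that the gradient tends to zero. It also gives convergence to a minimum when the regularization exceeds an unspecified constant. However, the targets of most interest, such as the zero attack, may be far from the optimal one. Moreover, without a value for the constant, the defender cannot tell whether its design is optimal. We address both issues.

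### Related work

The algorithm originates in [2], and [1] is, to our knowledge, its only convergence analysis. Policy poisoning of batch linear-quadratic learners is studied in [3]. More recent work treats destabilizing data poisoning [4] and deception about a controller's intent [5]. These papers solve different design problems.

A basic obstacle is that a cost defined through an indefinite Riccati equation can stay bounded at the boundary of its domain, as observed for mixed $\mathcal H_2/\mathcal H_\infty$ design in [6]. Our guard uses the trace of a Lyapunov solution, whose role as a smooth stability measure is known from [7], [8]. Once compactness is secured, we use established tools: the Łojasiewicz argument for convergence of iterates [9], [10], saddle avoidance [11], and the generic nondegeneracy of squared distance functions [12].

Certifying global optimality through an exact cost expansion and a bound on the adjoint variable is an idea used for semilinear elliptic control in [13]. We develop an a priori version for the Riccati constraint and pair it with a matching hardness result. Hardness is known for bounded-gain stabilization [14] and for static output feedback [15], [16]. In our instances the state feedback is unconstrained and feasibility is trivial, so the difficulty comes from the objective. The last step of our reduction is a familiar polynomial encoding of binary variables, in the spirit of [17].

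Our contributions are the following.

1. We remove the closeness assumption by guarding the algorithm. With a sufficiently small step, the whole sequence converges from every feasible gain to a stationary point of a penalized cost. Generically, it converges linearly to a strict local minimum. The original algorithm and cost enjoy the same conclusions under a condition weaker than that of [1] (Theorem 1 and Proposition 2).
2. Assuming that the nominal attack exists, we give an explicit regularization threshold for every target. Above it, the original algorithm converges linearly to the unique global minimizer from any gain no worse than zero, with an explicit step and rate (Theorem 2).
3. We prove that the design problem is NP-hard if the threshold is relaxed by any fixed factor, even with one defender input and under the closeness assumption of [1] (Theorem 3).

*Structure:* Sections II and III fix the notation and the problem. Section IV gives a nonexistence example and the guarded algorithm. Section V contains the convergence theorems, Section VI examines their hypotheses and sharpness, and Section VII concludes. All proofs are in the Appendix.

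## II. Preliminaries

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathrm T}Y)$. For $\Gamma\succ0$, let $\|H\|_\Gamma^2=\langle H,\Gamma H\rangle$. We set $\operatorname{He}(X)=X+X^{\mathrm T}$ and $x_+=\max\{x,0\}$. The imaginary unit is $\mathrm j$, the conjugate transpose of $v$ is $v^*$, and $e_i$ is the $i$th coordinate vector. The Lyapunov operator on symmetric matrices and its adjoint are

$$\mathcal L_MX=-(M^{\mathrm T}X+XM),\qquad \mathcal L_M^*X=-(MX+XM^{\mathrm T}).$$

They are invertible when $M$ is Hurwitz. Their operator norms are those induced by $\|\cdot\|_{\mathrm F}$.

We use two published results.

**Fact 1** ([10]). *Let $f$ be semialgebraic and $C^1$ near a critical point $\bar x$. There are $\vartheta\in(0,1)$ and $\kappa>0$ such that $|f(x)-f(\bar x)|^\vartheta\le\kappa\|\nabla f(x)\|$ near $\bar x$.*

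**Fact 2** ([11]). *Let a $C^1$ map of an open Euclidean set into itself have a nonsingular Jacobian everywhere. Then the points whose orbits converge to a fixed point at which the Jacobian has spectral radius greater than one form a Lebesgue null set.*

## III. Problem Formulation

### A. The System and the Adversary

Following [1], consider

$$\dot x=Ax+B_uu+B_aa,$$

with state $x\in\mathbb R^n$, deceptive input $u\in\mathbb R^{m_u}$, and attack $a\in\mathbb R^{m_a}$. We take $B_u\ne0$. The matrix $A=A_o+B_uF$ is Hurwitz, where $F$ is the nominal feedback gain. The adversary maximizes $\int_0^\infty(x^{\mathrm T}Qx-a^{\mathrm T}Ra)\,\mathrm dt$, with $Q,R\succ0$. We abbreviate

$$C=R^{-1}B_a^{\mathrm T},\qquad G=B_aC.$$

### B. The Defender's Design Problem

The defender applies $u=\Lambda x$ while the adversary gathers data. The adversary's algebraic Riccati equation (ARE) then becomes

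$$(A+B_u\Lambda)^{\mathrm T}P+P(A+B_u\Lambda)+Q+PGP=0. \tag{1}$$

**Definition 1.** The *feasible set* $\mathcal D$ consists of the gains $\Lambda$ for which (1) has a solution $P\succ0$ with $A+B_u\Lambda+GP$ Hurwitz. This solution is unique and is denoted by $P(\Lambda)$. The learned attack and the resulting closed-loop matrix are

$$K(\Lambda)=CP(\Lambda),\qquad \tilde A(\Lambda)=A+B_u\Lambda+B_aK(\Lambda).$$

If $0\in\mathcal D$, we write $K^\star=K(0)$ and $A_\star=\tilde A(0)$.

Given a target $\bar K$ and a weight $\Gamma\succ0$, the design problem is

$$\inf_{\Lambda\in\mathcal D}J(\Lambda),\qquad J(\Lambda)=\|K(\Lambda)-\bar K\|_{\mathrm F}^2+\|\Lambda\|_\Gamma^2. \tag{2}$$

Its stationarity equations, derived in [1], are (1) and

$$\mathcal L_{\tilde A}^*\Pi=\operatorname{He}\big(C^{\mathrm T}(K-\bar K)\big), \tag{3a}$$

$$\Gamma\Lambda+B_u^{\mathrm T}P\Pi=0. \tag{3b}$$

We denote the solution of (3a) by $\Pi(\Lambda)$. Throughout, $\gamma=\lambda_{\min}(\Gamma)$.

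Theorem 2 of [1] assumes $0\in\mathcal D$, an initial gain with $J(\Lambda^0)\le J(0)$, and the *closeness condition*

$$2\|K^\star-\bar K\|_{\mathrm F}\big(\|SB_a\|_{\mathrm F}+\gamma^{-1/2}\|SB_u\|_{\mathrm F}\big)<1,\qquad \mathcal L_{A_\star}S=2I. \tag{4}$$

**Problem 1.** Establish convergence without (4), and determine how much regularization guarantees global optimality.

## IV. Deception Design

### A. An Obstruction to Unconditional Convergence

Condition (4) cannot simply be deleted. There may be no stationary point for a descent method to find, even with a zero target, a fully actuated defender, and an arbitrarily small weight.

**Proposition 1.** *Let $B_u=I_2$, $B_a=e_1$, $R=1$, $\bar K=0$, and*

$$A=\begin{bmatrix}-1&-1\\1&0\end{bmatrix},\qquad Q=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad \Gamma=\begin{bmatrix}t^{-4}&0\\0&t^{-5/2}\end{bmatrix}.$$

*For all sufficiently large $t$, there is $\Lambda^0\in\mathcal D$ such that $J$ has no stationary point of cost at most $J(\Lambda^0)$. In particular, (2) has no minimizer.*

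**Remark 1.** Proposition 1 of [1] asserts that a minimizer exists for all sufficiently small $\Gamma$ when $\bar K=0$ and $\operatorname{Ran}(B_a)\subseteq\operatorname{Ran}(B_u)$. The example shows that this assertion needs a further hypothesis. It does not settle the case in which $\Gamma$ is a multiple of the identity.

### B. Proposed Numerical Solution

In Proposition 1, minimizing sequences approach the boundary of $\mathcal D$. To prevent this, we monitor the state energy

$$\Phi(\Lambda)=\int_0^\infty\|e^{\tilde A(\Lambda)s}\|_{\mathrm F}^2\,\mathrm ds=\operatorname{tr}W,\qquad \mathcal L_{\tilde A}W=I.$$

For an energy budget $\tau\in(0,\infty]$, define the *guarded cost*

$$J_\tau(\Lambda)=J(\Lambda)+(\Phi(\Lambda)-\tau)_+^3. \tag{5}$$

It agrees with $J$ on every gain that meets the budget, and $J_\infty=J$.

> **Algorithm 1: Guarded Block Successive Over-Relaxation**
>
> **Input:** $\Lambda^0\in\mathcal D$, budget $\tau$, step $\omega>0$. For $i=0,1,\dots$:
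>
> 1. Solve (1) at $\Lambda^i$ for $P$, and form $K$ and $\tilde A$.
> 2. Solve $\mathcal L_{\tilde A}W=I$ and $\mathcal L_{\tilde A}^*Y=I$. Set $\mu=3(\operatorname{tr}W-\tau)_+^2$.
> 3. Solve $\mathcal L_{\tilde A}^*\Pi_\tau=\operatorname{He}\big(C^{\mathrm T}(K-\bar K+\mu B_a^{\mathrm T}WY)\big)$.
> 4. Set $D^i=-\Gamma^{-1}B_u^{\mathrm T}(P\Pi_\tau+\mu WY)-\Lambda^i$.
> 5. Set $\Lambda^{i+1}=\Lambda^i+\omega D^i$.

Whenever $\mu=0$, this is exactly the update of [1]. In particular, $\tau=\infty$ gives the original algorithm. In practice, one stops when $\|D^i\|_\Gamma$ falls below a tolerance.

## V. Convergence Analysis

### A. Convergence for Arbitrary Targets

Our first lemma extends the gradient interpretation of [1] to the guarded iteration. It also expands the cost exactly, in terms of

$$\mathcal N(\Pi,X,H)=\operatorname{tr}\big(\Pi X(2B_uH+GX)\big).$$

**Lemma 1.** *The set $\mathcal D$ is open, $J_\tau$ is $C^2$ and semialgebraic on it, and $D^i=-\frac12\Gamma^{-1}\nabla J_\tau(\Lambda^i)$. The derivative of $P$ is*

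$$P'(\Lambda)[H]=\mathcal L_{\tilde A}^{-1}\operatorname{He}(PB_uH). \tag{6}$$

*If $\Lambda,\Lambda+H\in\mathcal D$ and $X=P(\Lambda+H)-P(\Lambda)$, then*

$$J(\Lambda+H)=J(\Lambda)+\langle\nabla J(\Lambda),H\rangle+\|H\|_\Gamma^2+\|CX\|_{\mathrm F}^2+\mathcal N(\Pi(\Lambda),X,H), \tag{7}$$

*where $\nabla J=2(\Gamma\Lambda+B_u^{\mathrm T}P\Pi)$. With $X=P'(\Lambda)[H]$ instead, the last three terms sum to $\frac12\nabla^2J(\Lambda)[H,H]$.*

A sequence of bounded cost can leave $\mathcal D$ in two ways. A closed-loop eigenvalue may reach the imaginary axis while $P$ stays bounded, or $P$ may diverge along a mode that the adversary cannot excite. The following quantities bound the cost of these events from below:

$$\begin{aligned}
\rho_1&=\inf\big\{u^*\Gamma u+\|a-\bar Kv\|^2:\ \|v\|=1,\ (\mathrm j\theta I-A)v=B_uu+B_aa,\ a^*Ra=v^*Qv\big\},\\
\rho_2&=\inf\big\{\|(\mathrm j\theta I-A)^*w\|^2:\ B_a^{\mathrm T}w=0,\ w^*B_u\Gamma^{-1}B_u^{\mathrm T}w=1\big\}.
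\end{aligned}$$

The infima run over real $\theta$ and complex vectors, with $\inf\emptyset=\infty$. Put $\rho=\min\{\rho_1,\rho_2\}$.

**Lemma 2.** *Let $\bar J<\infty$, and suppose that either*

$$\text{(a) } \tau<\infty,\qquad\text{or}\qquad\text{(b) } \tau=\infty\ \text{ and }\ \bar J<\rho.$$

*Then $\mathcal S=\{\Lambda\in\mathcal D:J_\tau(\Lambda)\le\bar J\}$ is compact.*

In either case, there is a constant $L>0$ such that

$$\nabla^2J_\tau(\Lambda)[H,H]\le2L\|H\|_\Gamma^2\quad\text{for all $H$ and all }\Lambda\in\mathcal O:=\{\Lambda\in\mathcal D:J_\tau(\Lambda)<\bar J\}. \tag{8}$$

Our first main result uses neither (4) nor the existence of $K^\star$.

**Theorem 1.** *Let $\bar K$ and $\Gamma\succ0$ be arbitrary. Let $\Lambda^0\in\mathcal D$ and $\bar J\ge J_\tau(\Lambda^0)$, and assume (a) or (b) of Lemma 2. If $L$ satisfies (8) and $0<\omega<2/L$, then Algorithm 1 has the following properties.*

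1. *Every iterate belongs to $\mathcal D$.*
2. *For all $i$,*
$$J_\tau(\Lambda^{i+1})\le J_\tau(\Lambda^i)-\omega(2-L\omega)\|D^i\|_\Gamma^2. \tag{9}$$
*Hence $\min_{i<N}\|D^i\|_\Gamma^2\le\bar J/(N\omega(2-L\omega))$ for every $N\ge1$.*
3. *The sequence $\Lambda^i$ has finite length and converges to some $\Lambda^\infty\in\mathcal D$ with $\nabla J_\tau(\Lambda^\infty)=0$ and $\Phi(\Lambda^\infty)\le\tau+\bar J^{1/3}$. If $\Phi(\Lambda^\infty)\le\tau$, as always holds in case (b), then $\Lambda^\infty$ solves (1) and (3).*
4. *Fix $A_o,B_u,B_a,Q,R,\Gamma,\bar K$ and $\tau$. For every nominal gain $F$ outside a null set, every $\omega<1/L$, and almost every $\Lambda^0\in\mathcal O$, the convergence is eventually linear and $\Lambda^\infty$ is a strict local minimizer of $J_\tau$.*

### B. An Explicit Threshold for Global Optimality

Assume now that $0\in\mathcal D$. Write $P_0=P(0)$, $\Pi_0=\Pi(0)$, and $X_H=P'(0)[H]$. Define

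$$\begin{gathered}
\ell=\|\mathcal L_{A_\star}^{-1}\|,\quad b=\|B_u\|,\quad c=\|C\|,\quad d=\|K^\star-\bar K\|_{\mathrm F},\quad \pi_0=\|\Pi_0\|,\quad \nu=\|B_u^{\mathrm T}P_0\Pi_0\|_{\mathrm F},\\
k=4\ell b\|P_0\|,\qquad h=b+k\|G\|,\qquad \beta=\ell hk(\pi_0hd+c\nu),\\
\gamma_0=\Big(\max_{\|H\|_{\mathrm F}=1}-\mathcal N(\Pi_0,X_H,H)\Big)_+.
\end{gathered}$$

Our threshold is

$$\gamma^\star=\max\big\{(8\ell hd)^2,\ \gamma_0+9\beta^{2/3}\big\}. \tag{10}$$

It does not depend on $\Gamma$. Since $X_H$ is linear in $H$, the number $\gamma_0$ comes from a symmetric eigenvalue problem of order $m_un$. Evaluating (10) therefore takes only the nominal ARE and linear algebra.

We first identify a ball of feasible gains.

**Lemma 3.** *If $\|\Lambda\|_{\mathrm F}<1/(8\ell h)$, then $\Lambda\in\mathcal D$ and*

$$\|\mathcal L_{\tilde A}^{-1}\|\le\tfrac43\ell,\qquad \|P'(\Lambda)[H]\|_{\mathrm F}\le k\|H\|_{\mathrm F},\qquad \|\tilde A-A_\star\|_{\mathrm F}\le h\|\Lambda\|_{\mathrm F}.$$

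For $\gamma>\gamma^\star$, put

$$\varepsilon=\frac{40\beta}{3\sqrt{\gamma-\gamma_0}},\qquad \sigma=1-\frac{\gamma_0+\varepsilon}{\gamma},\qquad L=1+\frac{c^2k^2+\pi_0hk+\varepsilon}{\gamma}, \tag{11}$$

and let $\mathcal S_0=\{\Lambda\in\mathcal D:J(\Lambda)\le J(0)\}$. The next lemma compares any two points of $\mathcal S_0$ directly, so we need not know that this set is convex or connected.

**Lemma 4.** *Let $\gamma>\gamma^\star$. Then $\mathcal S_0$ is compact, $\sigma\ge\frac12(1-\gamma_0/\gamma)>0$, and all $\Lambda,\hat\Lambda\in\mathcal S_0$ satisfy*

$$J(\hat\Lambda)\ge J(\Lambda)+\langle\nabla J(\Lambda),\hat\Lambda-\Lambda\rangle+\sigma\|\hat\Lambda-\Lambda\|_\Gamma^2. \tag{12}$$

*Moreover, $L$ in (11) satisfies (8) for $\tau=\infty$ and $\bar J=J(0)$.*

This leads to the second main result.

**Theorem 2.** *Let $0\in\mathcal D$, let $\bar K$ be arbitrary, and let $\Gamma\succ\gamma^\star I$. Then:*

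1. *Problem (2) has a unique global minimizer $\Lambda^\star$, which is the only stationary point in $\mathcal S_0$.*
2. *For $\tau=\infty$, $\Lambda^0\in\mathcal S_0$, and $0<\omega<2/L$, Algorithm 1 is well defined and*
$$\sigma\|\Lambda^i-\Lambda^\star\|_\Gamma^2\le J(\Lambda^i)-J(\Lambda^\star)\le\big(1-\sigma\omega(2-L\omega)\big)^i\big(J(\Lambda^0)-J(\Lambda^\star)\big).$$

**Remark 2.** The step $\omega=1/L$ gives the factor $1-\sigma/L$. If $L<2$, the unrelaxed Gauss–Seidel iteration $\omega=1$ also converges. Its factor $1-\sigma(2-L)$ is $O(1/\gamma)$ as $\gamma\to\infty$.

## VI. Discussion

### A. On the Closeness Condition

Case (b) of Theorem 1 concerns the unmodified algorithm, and it contains the setting of [1].

**Proposition 2.**

1. *If $0\in\mathcal D$ and (4) holds, then $J(0)<\rho$.*
2. *If $\operatorname{Ran}(B_u)\subseteq\operatorname{Ran}(B_a)$, then for every $\Gamma\succ0$,*
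$$\sqrt\rho\ge\sqrt{\lambda_{\min}(Q)/\lambda_{\max}(R)}-\|\bar K\|.$$

The steps allowed in [1] are covered too. If $L_0$ is a Lipschitz constant of $\nabla J$ on $\mathcal S_0$, then (8) holds with $\bar J=J(0)$ and $L=L_0/(2\gamma)$. The bound on $\omega$ in [1] is $2\gamma^2/(L_0\lambda_{\max}(\Gamma))$, which is at most $1/L$.

**Example 1.** Take the scalar data of [1, Example 1]: $A=-1$, $B_u=B_a=Q=1$, $R=0.5$, and $\bar K=0.2$. Here $0\notin\mathcal D$, so [1, Theorem 2] does not apply. The gain $\Lambda^0=-4.1$ is feasible, with $K(\Lambda^0)=\bar K$ and $J(\Lambda^0)=16.81\,\Gamma$. Proposition 2 gives $\rho\ge(\sqrt2-0.2)^2>1.47$. Thus case (b) applies for every $0<\Gamma\le0.08$.

### B. On the Effect of the Guard

We have $J_\tau\ge J$, with equality wherever $\Phi\le\tau$. Hence $\min J_\tau$ decreases to $\inf J$ as $\tau\to\infty$, whether or not that infimum is attained. If (2) has a minimizer that meets the budget, then every global minimizer of $J_\tau$ solves (2).

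An active guard also has a direct interpretation. The penalty is nondecreasing in $\Phi$, so a strict local minimizer $\Lambda^\infty$ of $J_\tau$ is a strict local minimizer of $J$ subject to $\Phi\le\max\{\tau,\Phi(\Lambda^\infty)\}$.

### C. On the Sharpness of the Threshold

Below the threshold, our guarantees are only local. The following theorem shows that no polynomial-time method can do otherwise in general, unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** *Consider rational instances of (2) in which $m_u=1$, the pair $(A,B_u)$ is controllable, $0\in\mathcal D$, and (4) holds.*

1. *For each fixed rational $\eta\in(0,1)$, computing the optimal value within additive error $\eta^2/400$ is NP-hard, even on the instances with $\Gamma\ge(1-\eta)\gamma^\star$.*
2. *Without the restriction $\Gamma\ge(1-\eta)\gamma^\star$, approximating the optimal value within any fixed multiplicative factor is NP-hard.*

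*Both statements hold with all numerators and denominators bounded by a polynomial in the dimensions.*

**Remark 3.** This is sharpness in the worst case, and an individual instance may be easy far below its threshold. On the hard instances $\gamma^\star/\gamma_0\to1$, so it is the coefficient of $\gamma_0$ in (10) that cannot be reduced. We make no such claim for the constants $8$ and $9$.

## VII. Conclusion

With a stability guard and a small enough step, block successive over-relaxation converges for every deception target and every feasible initial gain, to a stationary point of the guarded cost. When the nominal attack exists and the regularization exceeds (10), the original iteration started at zero converges linearly to the global optimum. Relaxing that threshold by any fixed factor makes the problem NP-hard.

Our hard instances have a nonzero target. The complexity of pure attack suppression, where $\bar K=0$, remains to be determined.

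## Appendix

We use the following observation several times.

**Observation.** Suppose $\Lambda_i\in\mathcal D$, $\Lambda_i\to\Lambda$, $P(\Lambda_i)\to P$, and $A+B_u\Lambda+GP$ is Hurwitz. Then $\Lambda\in\mathcal D$ and $P=P(\Lambda)$. Indeed, $P\succeq0$ solves (1), and $Px=0$ implies $x^{\mathrm T}Qx=0$, so $P\succ0$.

### Proof of Lemma 1

The derivative of (1) with respect to $P$ is the invertible operator $-\mathcal L_{\tilde A}$. The implicit function theorem and uniqueness of the stabilizing solution show that $\mathcal D$ is open and that $P$ is analytic, with derivative (6). The graph of $P$ is semialgebraic by the Routh–Hurwitz criterion. Since $W$ is rational in $\tilde A$ and $x\mapsto x_+^3$ is $C^2$, the function $J_\tau$ is $C^2$ and semialgebraic.

Let $X=P'(\Lambda)[H]$. The corresponding derivative of $\tilde A$ is $\dot A=B_uH+B_aCX$. Differentiating $\mathcal L_{\tilde A}W=I$ gives $\mathcal L_{\tilde A}\dot W=\operatorname{He}(W\dot A)$. Pairing with $Y$ yields $\operatorname{tr}\dot W=2\langle WY,\dot A\rangle$. Therefore

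$$\langle\nabla J_\tau,H\rangle=2\langle\Gamma\Lambda+\mu B_u^{\mathrm T}WY,H\rangle+2\langle K-\bar K+\mu B_a^{\mathrm T}WY,CX\rangle.$$

By step 3 of the algorithm and (6), the last term equals $\langle\Pi_\tau,\mathcal L_{\tilde A}X\rangle=2\langle B_u^{\mathrm T}P\Pi_\tau,H\rangle$. This proves both gradient formulas.

Now let $X=P(\Lambda+H)-P(\Lambda)$. Subtracting the two AREs gives

$$\mathcal L_{\tilde A}X=\operatorname{He}(PB_uH)+\operatorname{He}(XB_uH)+XGX. \tag{13}$$

Expanding the squares in $J$ gives

$$J(\Lambda+H)-J(\Lambda)=2\langle\Gamma\Lambda,H\rangle+\|H\|_\Gamma^2+2\langle K-\bar K,CX\rangle+\|CX\|_{\mathrm F}^2.$$

By (3a), $2\langle K-\bar K,CX\rangle=\langle\Pi,\mathcal L_{\tilde A}X\rangle$. Inserting (13) proves (7). Replacing $H$ by $sH$ and comparing terms of order $s^2$ gives the Hessian. ∎

### Proof of Proposition 1

Let $f$ and $g$ be the rows of $A+\Lambda$, and write $P=\begin{bmatrix}p_1&p_2\\p_2&p_3\end{bmatrix}$. Then $K=(p_1,p_2)$, and (1) reads

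$$\begin{aligned}
2(p_1f_1+p_2g_1)+2+p_1^2&=0,\\
p_1f_2+p_2g_2+p_2f_1+p_3g_1+1+p_1p_2&=0,\\
2(p_2f_2+p_3g_2)+2+p_2^2&=0.
\end{aligned}\tag{14}$$

Define $\Lambda^0$ by $f=(-t-\frac1{2t},0)$ and $g=(-1,-1)$. Then $P=\operatorname{diag}(1/t,1)$ solves (14), and $\tilde A$ is triangular with diagonal entries $-t+\frac1{2t}$ and $-1$. Thus $\Lambda^0\in\mathcal D$ for $t\ge1$, and $t^2J(\Lambda^0)\to2$.

Suppose that, along a sequence $t\to\infty$, there are stationary points of cost at most $J(\Lambda^0)$. They satisfy

$$t^2(p_1^2+p_2^2)+t^{-2}\|f+(1,1)\|^2+t^{-1/2}\|g-(1,0)\|^2\le2+o(1). \tag{15}$$

Hence $p_1,p_2=O(1/t)$, $f=O(t)$, and $g=O(t^{1/4})$. The first equation in (14) gives $p_1f_1\to-1$. Since

$$t^2p_1^2+t^{-2}f_1^2=(tp_1-|f_1|/t)^2+2p_1|f_1|,$$

inequality (15) forces $tp_1\to1$, $tp_2\to0$, and $f_2/t\to0$. The other two equations in (14) then give $p_3g\to(-1,-1)$.

The second row of $\tilde A$ is $g$, and $C=e_1^{\mathrm T}$. The $(2,2)$ entry of (3a) therefore says that $\Pi g^{\mathrm T}$ is a multiple of $e_1$. By (3b), $\Gamma\Lambda g^{\mathrm T}$ is a multiple of $Pe_1=(p_1,p_2)^{\mathrm T}$. Thus

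$$t^{-5/2}\big(g-(1,0)\big)g^{\mathrm T}=\frac{p_2}{p_1}\,t^{-4}\big(f+(1,1)\big)g^{\mathrm T}.$$

Multiplying by $t^{5/2}p_3$, we obtain

$$p_3\|g\|^2-p_3g_1=\frac{p_2}{p_1}\,t^{-3/2}\big(f+(1,1)\big)(p_3g)^{\mathrm T}\to0.$$

The left side is at least $-p_3g_1$, which tends to $1$. This is a contradiction. Finally, a minimizer would be such a stationary point, because $\mathcal D$ is open. ∎

### Proof of Lemma 2

Take a sequence $\Lambda_i\in\mathcal S$, and write $P_i,K_i,\tilde A_i,W_i$ for the associated matrices. Since $J\le\bar J$, we may pass to a subsequence with $\Lambda_i\to\Lambda$ and $K_i\to K$, where

$$\|\Lambda\|_\Gamma^2+\|K-\bar K\|_{\mathrm F}^2\le\bar J.$$

The limit $M$ of $\tilde A_i$ has its spectrum in the closed left half-plane. The ARE can be written as

$$\mathcal L_{\tilde A_i}P_i=Q-K_i^{\mathrm T}RK_i. \tag{16}$$

If $M$ is Hurwitz, then $P_i$ converges by (16), and $\Lambda\in\mathcal S$ by the Observation and continuity. It remains to show that $M$ is Hurwitz.

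In case (a), $\operatorname{tr}W_i\le\tau+\bar J^{1/3}$. A subsequence of $W_i$ converges to some $W\succeq0$ with $\mathcal L_MW=I$. This excludes imaginary eigenvalues of $M$.

In case (b), suppose first that $P_i$ is unbounded. Along a subsequence, $\|P_i\|\to\infty$ and $P_i/\|P_i\|\to Z\succeq0$ with $Z\ne0$. Put $A_\Lambda=A+B_u\Lambda$. Both $B_a^{\mathrm T}P_i=RK_i$ and $P_iGP_i=K_i^{\mathrm T}RK_i$ are bounded, so

$$B_a^{\mathrm T}Z=0,\qquad A_\Lambda^{\mathrm T}Z+ZA_\Lambda=0.$$

The range of $Z$ is thus invariant under $A_\Lambda^{\mathrm T}$. Its complexification contains an eigenvector $w=Zx$, with some eigenvalue $\lambda$. The second identity gives $2\operatorname{Re}(\lambda)\,x^*Zx=0$. As $x^*Zx>0$, we can write $\lambda=-\mathrm j\theta$. Then

$$B_a^{\mathrm T}w=0,\qquad(\mathrm j\theta I-A)^*w=\Lambda^{\mathrm T}B_u^{\mathrm T}w.$$

Since $A$ is Hurwitz, $B_u^{\mathrm T}w\ne0$. Normalizing $\|\Gamma^{-1/2}B_u^{\mathrm T}w\|=1$ yields $\rho_2\le\|\Lambda\|_\Gamma^2\le\bar J$, contrary to (b).

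Hence $P_i$ is bounded, and a subsequential limit satisfies $\mathcal L_MP=Q-K^{\mathrm T}RK$. If $Mv=\mathrm j\theta v$ with $\|v\|=1$, then $v^*Qv=(Kv)^*R(Kv)$. The choice $u=\Lambda v$, $a=Kv$ now gives $\rho_1\le\bar J$, again contrary to (b). So $M$ is Hurwitz. ∎

### Proof of Theorem 1

*Items 1 and 2.* Let $\Lambda^i\in\mathcal S$ and $D=D^i$. If $D=0$, there is nothing to prove. Otherwise, $\phi(s)=J_\tau(\Lambda^i+sD)$ has $\phi'(0)=-2\|D\|_\Gamma^2<0$. Hence $\Lambda^i+sD\in\mathcal O$ on a maximal interval $(0,s^*)$. On that interval, (8) gives

$$\phi(s)\le\phi(0)-s(2-Ls)\|D\|_\Gamma^2.$$

Suppose $s^*\le\omega$. Compactness of $\mathcal S$ puts $\Lambda^i+s^*D$ in $\mathcal D$, and the inequality gives $\phi(s^*)<\bar J$. This contradicts maximality. Thus $s^*>\omega$, which proves feasibility and (9). Summing (9) gives the bound on $D^i$. This argument uses only (8) and compactness of $\mathcal S$.

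*Item 3.* We follow [9]. By (9), $D^i\to0$. The sequence therefore has a stationary accumulation point $\Lambda^\infty\in\mathcal S$, and $f_i=J_\tau(\Lambda^i)-J_\tau(\Lambda^\infty)$ decreases to zero. If some $f_i$ vanishes, the sequence is eventually constant.

Otherwise, Fact 1 gives $f_i^\vartheta\le\kappa\|D^i\|_\Gamma$, for a suitable $\kappa$, whenever $\Lambda^i$ lies in a fixed ball about $\Lambda^\infty$. For these indices, concavity and (9) yield

$$f_i^{1-\vartheta}-f_{i+1}^{1-\vartheta}\ge(1-\vartheta)f_i^{-\vartheta}(f_i-f_{i+1})\ge\frac{(1-\vartheta)(2-L\omega)}{\kappa}\|\Lambda^{i+1}-\Lambda^i\|_\Gamma.$$

Choose an index at which both $f_i$ and $\|\Lambda^i-\Lambda^\infty\|_\Gamma$ are sufficiently small. Summing from that index shows inductively that the iterates never leave the ball and have finite total length. Hence they converge to $\Lambda^\infty$. The remaining statements follow from (5) and Lemma 1.

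*Item 4.* Put $\hat F=F+\Lambda$. The matrices $P$, $K$ and $\tilde A$ depend on $F$ and $\Lambda$ only through $\hat F$. Thus

$$J_\tau=\|\hat F-F\|_\Gamma^2+\psi(\hat F),$$

where the $C^2$ function $\psi$ and its open domain do not depend on $F$. Stationarity means that the $C^1$ map $\hat F\mapsto\hat F+\frac12\Gamma^{-1}\nabla\psi(\hat F)$ takes the value $F$. Its derivative is $\frac12\Gamma^{-1}\nabla^2J_\tau$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, almost every $F$ is a regular value. For such $F$, every stationary point has a nonsingular Hessian.

The iteration maps $\mathcal O$ into itself. Its Jacobian $I-\frac\omega2\Gamma^{-1}\nabla^2J_\tau$ is self-adjoint in the $\Gamma$ inner product, with eigenvalues at least $1-\omega L>0$. At a stationary point where the Hessian has a negative direction, one of these eigenvalues exceeds one. By Fact 2, almost no orbit converges to such a point.

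For the other orbits, the Hessian at $\Lambda^\infty$ is positive definite. The limit is then a strict local minimizer, and all eigenvalues of the Jacobian lie in $(0,1)$. The iteration is a contraction near the limit, which gives linear convergence. ∎

### Proof of Lemma 3

Fix $\Lambda$ with $\|\Lambda\|_{\mathrm F}<r:=1/(8\ell h)$. Let $s^*$ be the supremum of those $s\in[0,1]$ for which the segment from $0$ to $s\Lambda$ lies in $\mathcal D$ and satisfies

$$\|\mathcal L_{\tilde A}^{-1}\|<\tfrac43\ell,\qquad\|P\|<\tfrac32\|P_0\|. \tag{17}$$

By (6), these bounds imply $\|P'[H]\|_{\mathrm F}\le k\|H\|_{\mathrm F}$. Hence $P(s\Lambda)$ has a limit as $s\uparrow s^*$. At that limit,

$$\|P-P_0\|_{\mathrm F}<kr\le\tfrac12\|P_0\|,\qquad\|\tilde A-A_\star\|_{\mathrm F}\le h\|\Lambda\|_{\mathrm F}<\frac1{8\ell}.$$

Thus $\|\mathcal L_{\tilde A}-\mathcal L_{A_\star}\|<1/(4\ell)$, and the Neumann series shows that (17) holds at the limit.

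The limiting matrix $\tilde A$ has its spectrum in the closed left half-plane. If $\tilde A^{\mathrm T}w=\mathrm j\theta w$ with $w\ne0$, then $\operatorname{Re}(ww^*)$ is a nonzero element of the kernel of $\mathcal L_{\tilde A}$, which is impossible. So $\tilde A$ is Hurwitz, and $s^*\Lambda\in\mathcal D$ by the Observation. All these conditions are open, so $s^*=1$ and the claims follow. ∎

### Proof of Lemma 4

Put $m=\gamma-\gamma_0$ and $\bar r=d/\sqrt\gamma$. By (10), $\bar r<1/(8\ell h)$ and $m^{3/2}>27\beta$. Hence $\varepsilon\le m/2$, which gives the bound on $\sigma$.

Since $J(0)=d^2$, the set $\mathcal S_0$ lies in the ball $\mathcal B=\{\|\Lambda\|_{\mathrm F}\le\bar r\}$. By Lemma 3, $\mathcal B\subset\mathcal D$. Thus $\mathcal S_0$ is compact.

*Step 1: perturbation of $\mathcal N$.* Let $\Lambda\in\mathcal B$, $\Delta=\tilde A(\Lambda)-A_\star$, and $X=P'(\Lambda)[H]$. From (6),

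$$\mathcal L_{A_\star}(X-X_H)=\operatorname{He}\big(X\Delta+(P-P_0)B_uH\big).$$

Lemma 3 gives $\|\Delta\|_{\mathrm F}\le h\bar r$ and $\|P-P_0\|_{\mathrm F}\le k\bar r$. Using $b\le h$, we get

$$\|X\|_{\mathrm F}\le k\|H\|_{\mathrm F},\qquad\|X-X_H\|_{\mathrm F}\le4\ell hk\bar r\|H\|_{\mathrm F}. \tag{18}$$

Integration along a segment shows that (18) also holds for $X=P(\Lambda+H)-P(\Lambda)$ when $\Lambda+H\in\mathcal B$. Next, (3a) gives

$$\mathcal L_{\tilde A}^*(\Pi-\Pi_0)=\operatorname{He}\big(C^{\mathrm T}(K-K^\star)+\Delta\Pi_0\big),$$

and therefore

$$\|\Pi-\Pi_0\|_{\mathrm F}\le\tfrac83\ell\big(c\|K-K^\star\|_{\mathrm F}+\pi_0h\bar r\big).$$

For either choice of $X$, the definition of $\mathcal N$ yields

$$\begin{aligned}
|\mathcal N(\Pi-\Pi_0,X,H)|&\le2hk\|\Pi-\Pi_0\|_{\mathrm F}\|H\|_{\mathrm F}^2,\\
|\mathcal N(\Pi_0,X,H)-\mathcal N(\Pi_0,X_H,H)|&\le2\pi_0h\|X-X_H\|_{\mathrm F}\|H\|_{\mathrm F}.
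\end{aligned}$$

Combining these estimates,

$$|\mathcal N(\Pi,X,H)-\mathcal N(\Pi_0,X_H,H)|\le\ell hk\Big(\tfrac{40}3\pi_0h\bar r+\tfrac{16}3c\|K(\Lambda)-K^\star\|_{\mathrm F}\Big)\|H\|_{\mathrm F}^2. \tag{19}$$

*Step 2: the learned gain moves little on $\mathcal S_0$.* We have $\bar r\le d/\sqrt m$. At the base point $\Lambda=0$, the right side of (19) is therefore at most $\varepsilon\|H\|_{\mathrm F}^2$. Also, $\mathcal N(\Pi_0,X_H,H)\ge-\gamma_0\|H\|_{\mathrm F}^2$. For $H\in\mathcal S_0$, identity (7) now gives

$$0\ge J(H)-J(0)\ge-2\nu\|H\|_{\mathrm F}+\tfrac m2\|H\|_{\mathrm F}^2+\|K(H)-K^\star\|_{\mathrm F}^2.$$

It follows that $\|K-K^\star\|_{\mathrm F}\le\nu\sqrt{2/m}$ throughout $\mathcal S_0$.

*Step 3: conclusion.* Since $16\sqrt2<40$, Step 2 shows that the right side of (19) is at most $\varepsilon\|H\|_{\mathrm F}^2$ at every $\Lambda\in\mathcal S_0$. Thus

$$\mathcal N(\Pi,X,H)\ge-(\gamma_0+\varepsilon)\|H\|_{\mathrm F}^2.$$

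Inserting this in (7) and using $\gamma\|H\|_{\mathrm F}^2\le\|H\|_\Gamma^2$ proves (12).

Finally, $\|X_H\|_{\mathrm F}\le\frac k2\|H\|_{\mathrm F}$ by (6), so $|\mathcal N(\Pi_0,X_H,H)|\le\pi_0hk\|H\|_{\mathrm F}^2$. The Hessian formula of Lemma 1 then gives, on $\mathcal S_0$,

$$\tfrac12\nabla^2J[H,H]\le\|H\|_\Gamma^2+(c^2k^2+\pi_0hk+\varepsilon)\|H\|_{\mathrm F}^2\le L\|H\|_\Gamma^2.\qquad∎$$

### Proof of Theorem 2

Since $\mathcal S_0$ is compact and contains $0$, a global minimizer $\Lambda^\star$ exists. It is stationary because $\mathcal D$ is open. By (12), any stationary point in $\mathcal S_0$ has strictly smaller cost than every other point of $\mathcal S_0$. This proves item 1. Inequality (12) with base point $\Lambda^\star$ gives the left inequality in item 2.

By Lemma 4, the proof of items 1 and 2 of Theorem 1 applies. The iterates therefore stay in $\mathcal S_0$ and satisfy (9). Applying (12) with base point $\Lambda^i$ and $H=\Lambda^\star-\Lambda^i$, we find

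$$J(\Lambda^i)-J(\Lambda^\star)\le2\langle\Gamma D^i,H\rangle-\sigma\|H\|_\Gamma^2\le\|D^i\|_\Gamma^2/\sigma.$$

Substitution in (9) gives the stated rate. ∎

### Proof of Proposition 2

Put $s=\|SB_a\|_{\mathrm F}+\gamma^{-1/2}\|SB_u\|_{\mathrm F}$, so that (4) reads $2sd<1$. The equation for $S$ implies

$$\operatorname{Re}\big(v^*S(\mathrm j\theta I-A_\star)v\big)=\|v\|^2. \tag{20}$$

Take an admissible point for $\rho_1$, with objective value $V$. It satisfies

$$(\mathrm j\theta I-A_\star)v=B_uu+B_a(a-K^\star v).$$

Since $\|u\|\le\sqrt{V/\gamma}$ and $\|a-K^\star v\|\le\sqrt V+d$, identity (20) gives $1\le s(\sqrt V+d)$. Thus $\sqrt{\rho_1}\ge1/s-d>d$.

Next, take an admissible point for $\rho_2$. Since $B_a^{\mathrm T}w=0$,

$$\zeta:=(\mathrm j\theta I-A)^*w=(\mathrm j\theta I-A_\star)^*w.$$

Set $u=\Gamma^{-1}B_u^{\mathrm T}w$ and $v=(\mathrm j\theta I-A_\star)^{-1}B_uu$. Then $u^*\Gamma u=1$ and $\zeta^*v=1$, while (20) gives $\|v\|\le s$. Thus $\sqrt{\rho_2}\ge1/s>d$. As $J(0)=d^2$, item 1 follows.

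Under the hypothesis of item 2, $B_a^{\mathrm T}w=0$ implies $B_u^{\mathrm T}w=0$, so $\rho_2=\infty$. Every admissible point for $\rho_1$ has $\|a\|^2\ge\lambda_{\min}(Q)/\lambda_{\max}(R)$. The triangle inequality completes the proof. ∎

### Proof of Theorem 3

We reduce from the following problem: given $T\in\{0,1\}^{q\times N}$ with four ones per row, is there $v\in\{-1,1\}^N$ with $Tv=0$?

This problem is NP-hard. One-in-three 3SAT without negated literals is NP-complete [18, problem LO4]. Add one variable $v_N$, and represent a clause on the variables $i_1,i_2,i_3$ by $v_{i_1}+v_{i_2}+v_{i_3}+v_N=0$. After a global sign change we may assume $v_N=1$, and the equation then says that exactly one of the three variables equals $1$.

*Step 1: construction.* Fix a rational $\gamma\in(0,2)$, and put $\delta=1-\gamma/2$. Let $t$ be a large integer. In this proof, $O(t^p)$ denotes a quantity whose norm is at most $t^p$ times a fixed polynomial in $N+q+1/\gamma$. All estimates hold once $t$ exceeds another such polynomial.

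Let $n=2N+1$, with state blocks of sizes $N,N,1$. Let $\Omega=\operatorname{diag}(1,\dots,N)$, and let $\mathbf 1\in\mathbb R^N$ be the vector of ones. Define

$$A_1=-\tfrac12I_{2N}+t\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix},\qquad A_\star=\begin{bmatrix}A_1&0\\0&-t^2\end{bmatrix},\qquad B_u=\begin{bmatrix}t^{-12}\mathbf 1\\0\\t^{-3}\end{bmatrix},$$

$$C=\begin{bmatrix}0&t^8I_N&0\\t^5T&0&0\end{bmatrix},\qquad E=\begin{bmatrix}0&I_N&0\\0&0&0\end{bmatrix}.$$

Take $R=t^{-22}I$ and $B_a=t^{-22}C^{\mathrm T}$. Then $C=R^{-1}B_a^{\mathrm T}$ and $G=t^{-22}C^{\mathrm T}C=O(t^{-6})$. The remaining data are

$$A=A_\star-G,\qquad Q=G-\operatorname{He}(A_\star),\qquad\bar K=C+E,\qquad\Gamma=\gamma.$$

We have $Q\succ0$, and $A$ is Hurwitz because $\operatorname{He}(A)\prec0$. At $\Lambda=0$, the matrix $P_0=I$ solves (1), with closed-loop matrix $A_\star$. Hence $0\in\mathcal D$, $K^\star=C$, and $d=\sqrt N$. Since $S=\operatorname{diag}(2I_{2N},t^{-2})$, the left side of the inequality in (4) is $O(t^{-5})$. So (4) holds.

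The matrix $A_1$ is normal. Its eigenvalues $-\frac12\pm\mathrm j\,ti$, for $i=1,\dots,N$, are at least $t$ apart, and its unit eigenvectors are $(e_i,\pm\mathrm je_i)/\sqrt2$.

To check controllability, note that $A=\operatorname{diag}(A_1+O(t^{-6}),-t^2)$ and that the two blocks have disjoint spectra. The left eigenvector $e_n$ is not orthogonal to $B_u$. By normality and eigenvalue separation, each unit left eigenvector of the first block is within $O(t^{-6})$ of a unit eigenvector of $A_1$. Its inner product with $(\mathbf 1,0)$ thus has modulus $1/\sqrt2+O(t^{-6})\ne0$. The Hautus test shows that $(A,B_u)$ is controllable.

In the eigenbasis of $A_1$, the operator $\mathcal L_{A_1}$ fixes diagonal entries and multiplies the others by numbers of modulus at least $t$. Consequently, for real symmetric $Z=O(1)$,

$$\mathcal L_{A_1}^{-1}Z=\operatorname{diag}(\bar Z,\bar Z)+O(t^{-1}),\qquad\bar Z=\operatorname{diag}\Big(\tfrac12(Z_{ii}+Z_{N+i,N+i})\Big)_{i=1}^N. \tag{21}$$

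The same formula holds for $(\mathcal L_{A_1}^*)^{-1}$.

*Step 2: the threshold.* Normality of $A_\star$ gives $\ell=1$. Also $b,k,h=O(t^{-3})$ and $c=O(t^8)$. Since $C^{\mathrm T}E=t^8\operatorname{diag}(0,I_N,0)$, equations (3a) and (21) give

$$\Pi_0=-t^8\operatorname{diag}\big(I_{2N}+O(t^{-1}),\,0\big).$$

Hence $\pi_0=O(t^8)$, $\nu=O(t^{-4})$, and $\beta=O(t^{-1})$.

Let $H=(y^{\mathrm T},\lambda)$ have unit norm, with $y\in\mathbb R^{2N}$. Then $X_H=O(t^{-3})$, and its upper right $2N\times1$ block is

$$(t^2I-A_1^{\mathrm T})^{-1}\big(t^{-3}y+O(t^{-12})\big)=t^{-5}\big(y+O(t^{-1})\big).$$

Therefore

$$\mathcal N(\Pi_0,X_H,H)=2H\Pi_0X_HB_u+O(t^{-4})=-2\|y\|^2+O(t^{-1}).$$

It follows that

$$\gamma_0=2+O(t^{-1}),\qquad\gamma^\star=2+O(t^{-2/3}). \tag{22}$$

*Step 3: the cost.* Since $J(0)=N$, only gains $\Lambda=(y^{\mathrm T},\lambda)$ with $\|\Lambda\|^2\le N/\gamma$ matter. By Lemma 3, all of them are feasible, and $X=P(\Lambda)-I=O(t^{-3})$.

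Put $M=t^{-3}e_n\Lambda$. Equation (13) at the base point $0$ becomes

$$\mathcal L_{A_\star+M}X=\operatorname{He}(M)+O(t^{-12}).$$

The inverse of this operator has norm at most $2$. Hence $X=X^\circ+O(t^{-12})$, where $X^\circ$ solves the equation without the error term. With $\alpha=t^2-t^{-3}\lambda$, block substitution gives

$$X^\circ=\begin{bmatrix}V&z\\z^{\mathrm T}&t^2/\alpha-1\end{bmatrix},\qquad z=\frac1{t\alpha}(\alpha I-A_1^{\mathrm T})^{-1}y,\qquad V=t^{-3}\mathcal L_{A_1}^{-1}\operatorname{He}(yz^{\mathrm T}).$$

Write $t^5z=w=(w',w'')$, with $w',w''\in\mathbb R^N$, and let $\Theta=\operatorname{diag}\big((w_i')^2+(w_i'')^2\big)$. Then $w=y+O(t^{-1})$, and (21) gives $t^8V=\operatorname{diag}(\Theta,\Theta)+O(t^{-1})$. Therefore

$$K(\Lambda)-\bar K=CX-E=\begin{bmatrix}O(t^{-1})&\Theta-I+O(t^{-1})&t^3w''+O(t^{-4})\\O(t^{-3})&O(t^{-3})&Tw'+O(t^{-4})\end{bmatrix}.$$

Use $\|y\|^2=\operatorname{tr}\Theta+O(t^{-1})$ and the identity $\gamma x+(x-1)^2=(x-\delta)^2+1-\delta^2$. Uniformly over the gains under consideration,

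$$J(\Lambda)=N(1-\delta^2)+\gamma\lambda^2+\Psi(w)+O(t^{-1}), \tag{23}$$

where

$$\Psi(w)=\sum_{i=1}^N(\Theta_{ii}-\delta)^2+t^6\|w''\|^2+\|Tw'\|^2.$$

*Step 4: the gap.* Suppose $Tv=0$ for a sign vector $v$. Choose $\lambda=0$ and $y=(I-t^{-2}A_1^{\mathrm T})(\sqrt\delta\,v,0)$. This gain satisfies $\|\Lambda\|^2\le N/\gamma$, because $\gamma\delta\le1/2$. It gives exactly $w=(\sqrt\delta\,v,0)$, so $\Psi(w)=0$. By (23),

$$\inf J\le N(1-\delta^2)+O(t^{-1}). \tag{24}$$

Conversely, suppose $\Psi(w)\le\xi^2$ for some $w$, where $\xi=\delta/5$. Then $|(w_i')^2-\delta|\le\xi+\xi^2\le2\xi$. The sign vector $v$ of $w'$ therefore satisfies $|w_i'-\sqrt\delta\,v_i|\le2\xi/\sqrt\delta$. Since each row of $T$ has four ones,

$$|(Tv)_i|\le\frac\xi{\sqrt\delta}+\frac{8\xi}\delta\le\frac95<2.$$

The entries of $Tv$ are even integers, so $Tv=0$. Hence, if no sign vector solves $Tv=0$, then

$$\inf J\ge N(1-\delta^2)+\frac{\delta^2}{25}-O(t^{-1}). \tag{25}$$

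For item 1, take $\gamma=2-\eta$, so that $\delta=\eta/2$. For a polynomially large $t$, (22) gives $\gamma\ge(1-\eta)\gamma^\star$, and the bounds (24) and (25) differ by more than $\eta^2/200$. An estimate with additive error $\eta^2/400$ therefore decides the instance.

For item 2, fix an integer factor $\kappa\ge1$ and take $\gamma=1/(400\kappa N)$. Then $\delta\ge1/2$ and $1-\delta^2\le\gamma$. For a polynomially large $t$, the right side of (24) is at most $1/(300\kappa)$, while that of (25) is at least $1/200$. An estimate lying between $\inf J$ and $\kappa\inf J$ therefore decides the instance.

In both cases, all data are rational with polynomially bounded numerators and denominators. ∎
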